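# Fitting a Capacity of Minimum Degree to Subset Comparisons Is NP-Hard to Approximate within $n^{1/2-\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilbert, Ouaguenouni, Öztürk and Spanjaard compute in polynomial time the least degree of a set function that explains given strict comparisons between subsets of $n$ elements. Their functions need not be monotone. We show that this result does not extend to monotone functions (capacities), even approximately. For every fixed $\varepsilon\in(0,1/4]$, it is NP-hard to distinguish comparisons that a capacity of degree 3 explains from comparisons that require a capacity of degree greater than $n^{1/2-\varepsilon}$. The constant 3 is optimal unless P = NP. Predicting a preference by agreement of all capacities of least degree is also NP-hard, even when that degree is at most 18. The proofs rest on a family of purely ordinal comparisons from which every low-degree capacity yields approximate numerical values.

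## 1. Introduction

Preferences between subsets are often described by a utility function with one parameter for each group of interacting elements. The *degree* of the function is the size of the largest such group. In the method of Gilbert, Ouaguenouni, Öztürk and Spanjaard [1], one first minimizes the degree over all models that explain the observed comparisons. One then predicts the preferences on which all the simplest models agree.

Among the criteria of simplicity studied in [1], the degree is the only tractable one. A kernel argument computes it in polynomial time, although the number of candidate parameters is exponential [1, Theorem 2]. The authors relate this argument to kernels for the Choquet integral, while noting that they leave out the monotonicity constraints of a capacity [1, Remark 1]. These constraints are natural whenever an additional element cannot hurt.

**Objective of the paper.** We ask how much of this positive result survives under monotonicity. Let $\deg^+(R)$ be the least degree of a capacity that explains a set $R$ of strict comparisons on $n$ elements. For each fixed $\varepsilon\in(0,1/4]$, we prove the following.

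- It is NP-hard to distinguish $\deg^+(R)\le 3$ from $\deg^+(R)>n^{1/2-\varepsilon}$. This holds even if $R$ is explained both by a function of degree 3 and by some capacity (Theorem 1).
- Unless NP = coNP, no mixed integer linear program constructed in polynomial time separates these two cases by its feasibility (Corollary 1). Mixed integer programming is how [1] handles its NP-hard problems.
- For fixed $\tau$, testing $\deg^+(R)\le\tau$ is polynomial if $\tau\le2$ and coNP-complete if $\tau\ge3$ (Corollary 2).
- Robust prediction with capacities of least degree is NP-hard, with a similar gap (Theorem 2).

**Setting.** The comparisons are listed explicitly, and they contain no numerical values and no indifference statements. Our instances have $n^{O(1/\varepsilon)}$ comparisons. Approximation ratios are expressed in terms of $n$.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 gives the definitions and two classical tools. Section 4 contains the reduction and its consequences.

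## 2. Related work

Capacities of degree at most $\tau$ are the $\tau$-additive capacities of Grabisch [2]. Their identification from preferences is usually written as a mathematical program with exponentially many monotonicity constraints; see Marichal and Roubens [3] and the survey [4]. In degree 2 these constraints have a compact description, which Hüllermeier and Fallah Tehrani [5] use for learning.

Hardness at a fixed degree is known for neighbouring problems. Crama [6] shows that recognizing monotonicity of a given pseudo-Boolean polynomial is NP-hard. Grabisch and Tiwary [7] study the complexity of problems over the core and the monotonicity cones of $\tau$-additive games for fixed $\tau$.

The closest result we know is due to Curmei and Hall [8, Theorem 2.1]. They consider least-squares fitting of a polynomial whose partial derivatives obey prescribed bounds on a box. This problem is polynomial in degree at most 2 and strongly NP-hard in every fixed degree from 3 on.

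That theorem concerns numerical data and a single prescribed degree. It leaves open whether a slightly larger degree could remove the difficulty. Theorem 1 gives a gap between degree 3 and degree $n^{1/2-\varepsilon}$, using ordinal data only. We are not aware of an earlier gap of this kind for the degree of a monotone fit.

Our proof borrows three ideas. Independent sets are encoded by the Motzkin–Straus inequality [9], in the copositive form used by de Klerk and Pasechnik [10]. Degree lower bounds come from symmetrization and Markov's inequality, as in Nisan and Szegedy [11]. Finally, we measure alternatives against a scale of reference alternatives, as with the standard sequences of measurement theory [12]. The new ingredients are a way to calibrate such a scale against all low-degree capacities, and an extrapolation from sets of constant size to a hidden violation of monotonicity.

## 3. From $\theta$-additive models to capacities

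### 3.1. Degree and robust dominance

Every function $\varphi:2^U\to\mathbb R$ on a finite set $U$ has a unique expansion
$$
\varphi(A)=\sum_{S\subseteq A}\hat\varphi(S),\qquad 
\hat\varphi(S)=\sum_{E\subseteq S}(-1)^{|S\setminus E|}\varphi(E).
$$
It is *$\theta$-additive* if $\hat\varphi$ vanishes outside $\theta\subseteq 2^U$. Its *degree* is the largest $|S|$ with $\hat\varphi(S)\neq0$. This is its degree as a multilinear polynomial in the characteristic vector of $A$. Fixing or complementing variables does not increase it.

Let $\mathcal F$ be a set of $n$ elements and $R$ a set of ordered pairs of subsets of $\mathcal F$. A function $f$ *represents* $R$ if $f(A)>f(B)$ for all $(A,B)\in R$. We write $\deg(R)$ for the least degree of such a function.

**Definition 1.** A *capacity* is a set function $f$ with $f(\emptyset)=0$ and $f(A)\le f(B)$ whenever $A\subseteq B$. We write $\deg^+(R)$ for the least degree of a capacity representing $R$, with value $\infty$ if there is none.

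The usual normalization $f(\mathcal F)=1$ plays no role, since comparisons are invariant under positive scaling.

**Example 1.** Let $R$ consist of $\{a_1\}\succ\{a_2,a_3\}$ and $\{a_2,a_4\}\succ\{a_1,a_4\}$. The additive weights $(0,1,-2,0)$ represent $R$, so $\deg(R)=1$. Every additive representation gives $a_3$ a negative weight. The capacity whose only nonzero coefficients are $\hat f(\{a_1\})=1$ and $\hat f(\{a_2,a_4\})=2$ represents $R$. Hence $\deg^+(R)=2$.

Restricting the degree-based robust dominance relation of [1] to capacities gives the following notion.

**Definition 2.** Suppose that $\deg^+(R)<\infty$. We write $A\succ^R_+B$ if $f(A)>f(B)$ for every capacity $f$ of degree $\deg^+(R)$ that represents $R$.

### 3.2. Two classical tools

Markov's inequality [13] states that a real polynomial $P$ of degree at most $d$ satisfies $\max_{[0,1]}|P'|\le 2d^2\max_{[0,1]}|P|$.

Let $U_p$ be the random subset of $U$ that contains each element independently with probability $p$. For every $\varphi:2^U\to\mathbb R$,
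$$
\mathbb E\,\varphi(U_p)=\sum_{j\ge0}p^j\sum_{|S|=j}\hat\varphi(S).\tag{1}
$$

**Lemma 1.** *If $\varphi:2^U\to[-M,M]$ has degree at most $d$, then for every $j\ge1$,*
$$
\Big|\sum_{|S|=j}\hat\varphi(S)\Big|\le M(2d^2)^j .
$$

*Proof.* The polynomial $P(p)$ in (1) has degree at most $d$ and is bounded by $M$ on $[0,1]$. The sum in question is $P^{(j)}(0)/j!$. Apply Markov's inequality $j$ times. ∎

The second tool is the inequality of Motzkin and Straus [9]. For a graph $G=(V,E)$ with independence number $\alpha(G)$ and nonnegative reals $(x_v)_{v\in V}$,
$$
\sum_{v\in V}x_v^2+2\sum_{uv\in E}x_ux_v\ \ge\ \frac1{\alpha(G)}\Big(\sum_{v\in V}x_v\Big)^2.\tag{2}
$$

## 4. Computational complexity of fitting a capacity

We study the following variant of the problem MIN-$\theta$-deg of [1].

> **MIN-$\theta$-deg$^+$**
>
> **INPUT:** A set $\mathcal F$, a set $R$ of strict comparisons between subsets of $\mathcal F$, and an integer $\tau$.
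>
> **QUESTION:** Is $\deg^+(R)\le\tau$?

The argument has three steps.

- We construct comparisons that turn any low-degree capacity into an approximation of prescribed numerical values (Subsection 4.1).
- We prescribe the values of a cubic function built from a graph. If the graph has a large independent set, these values force every low-degree capacity to reverse one further comparison (Subsection 4.2).
- We deduce the hardness of fitting (Subsection 4.3) and of prediction (Subsection 4.4).

### 4.1. Recovering numerical values from comparisons

Take positive integers $C$ and $N$ and a finite set $X'$. Let $g:2^{X'}\to\{0,\dots,C-1\}$ satisfy $g(\emptyset)=0$, and let $\mathcal D\subseteq2^{X'}$ contain $\emptyset$. Our aim is to encode the values of $g$ on $\mathcal D$.

Let $W=2^\ell-1$ be the least integer of this form with $W\ge N(C+2)$. Put
$$
T=W+C,\qquad t_0=T+1-N(C+2).
$$
Introduce a set $Y$ of $N$ new elements and a set $Z=\{z_0,\dots,z_\ell\}$ of new elements. Let $\mathcal F=X'\cup Y\cup Z$.

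For $0\le t\le T$, let $Z_t\subseteq Z$ be the binary encoding of $t$, so that $\sum_{z_i\in Z_t}2^i=t$. These sets form the scale. By the choice of $W$, we have $Z_t\subseteq Z_W$ whenever $t\le W$.

Extend any function $\psi$ on $2^{X'}$ to $2^{\mathcal F}$ by
$$
\psi^*(A)=\psi(A\cap X')+(C+2)\,|A\cap Y|+\sum_{z_i\in A}2^i .
$$
The added terms have degree 1. If $\psi$ is a capacity, so is $\psi^*$.

Let $\mathcal A$ be the following family of alternatives.

| Alternative | Range | Value of $g^*$ |
|---|---|---|
| $Z_t$ | $0\le t\le T$ | $t$ |
| $\{y\}$ | $y\in Y$ | $C+2$ |
| $Y$ | | $N(C+2)<T$ |
| $Y\cup Z_{t_0}$ | | $T+1$ |
| $(Y\setminus\{y\})\cup Z_{t_0}$ | $y\in Y$ | $W-1$ |
| $D\cup Z_t$ | $D\in\mathcal D,\ 1\le t\le W$ | $g(D)+t$ |

Define
$$
R_0=\{(A,B)\in\mathcal A^2: g^*(A)>g^*(B)\}.
$$
If $\psi$ agrees with $g$ on $\mathcal D$, then $\psi^*$ represents $R_0$.

A capacity representing $R_0$ may space the values of the sets $Z_t$ very unevenly. The role of $Y$ is to prevent large jumps near the two ends of the scale. Summing along the scale then cancels the remaining distortion.

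**Proposition 1.** *Let $f$ be a capacity of degree at most $d$ that represents $R_0$, scaled so that $f(Z_T)=1$. Suppose that $\delta:=2d^2/N\le1$, and define*
$$
\Phi(D)=\sum_{t=1}^Wf(D\cup Z_t)\qquad(D\subseteq X').
$$
*Then $\Phi$ is monotone, has degree at most $d$, and satisfies $0\le\Phi\le Wf(X'\cup Z_W)$. Moreover, if $D,D'\in\mathcal D$ and $\Delta:=g(D')-g(D)\ge0$, then*
$$
|\Phi(D')-\Phi(D)-\Delta|\le2+2\delta\Delta .\tag{3}
$$

*Proof.* The first three properties follow from the definition and from $Z_t\subseteq Z_W$. Put $u(t)=f(Z_t)$. The comparisons give
$$
0=u(0)<u(1)<\dots<u(T)=1.
$$

*The lower end of the scale.* We have $f(\{y\})>u(C)$ for all $y\in Y$, and $f(Y)<1$. By monotonicity, $f$ takes values in $[0,1]$ on $2^Y$. Lemma 1 with $j=1$ gives
$$
Nu(C)\le\sum_{y\in Y}f(\{y\})\le2d^2 .
$$
Hence $u(C)\le\delta$.

*The upper end of the scale.* Put $M=f(Y\cup Z_{t_0})$, so that $M>1$. On $2^Y$, the function $\varphi(E)=f((Y\setminus E)\cup Z_{t_0})$ has degree at most $d$ and values in $[0,M]$. Also $\varphi(\emptyset)=M$ and $\varphi(\{y\})<u(W)$ for all $y\in Y$. Lemma 1 gives $N(M-u(W))\le2d^2M$. Therefore
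$$
u(W)\ge(1-\delta)M\ge1-\delta .
$$

*Summation.* For $-1\le c\le C$, let $\sigma(c)=\sum_{t=1}^Wu(t+c)$. For $0\le c\le C$, the two preceding bounds give
$$
\sigma(c)-\sigma(c-1)=u(W+c)-u(c)\in[1-2\delta,\,1].\tag{4}
$$
Let $D\in\mathcal D$ and $c=g(D)$. For $1\le t\le W$, the comparisons give
$$
u(t+c-1)<f(D\cup Z_t)<u(t+c+1).
$$
Summing over $t$ yields $\sigma(c-1)<\Phi(D)<\sigma(c+1)$. By (4), $|\Phi(D)-\sigma(g(D))|\le1$. The same holds for $D'$.

Finally, (4) shows that $\sigma(g(D'))-\sigma(g(D))$ lies between $(1-2\delta)\Delta$ and $\Delta$. This proves (3). ∎

### 4.2. The comparisons associated with a graph

Fix $\varepsilon\in(0,1/4]$ and let $r=\lceil4/\varepsilon\rceil\ge16$. We reduce from the following NP-complete problem [14].

> **INDEPENDENT SET**
>
> **INPUT:** A graph $G=(V,E)$ with $q$ vertices, and an integer $k$ with $0\le k\le q$.
>
> **QUESTION:** Is $\alpha(G)>k$?

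After adding $r$ isolated vertices and increasing $k$ by $r$, we may assume that $r\le k\le q$. Set
$$
N=q^{\lceil(3r+7)/\varepsilon\rceil},\qquad \Lambda=(3k^2)^r .
$$
Thus $N^\varepsilon\ge q^{3r+7}$ and $\Lambda\le q^{3r}$.

**The cubic function.** Let $X$ be the disjoint union of blocks $X_v$, $v\in V$, each with $N$ elements. For $A\subseteq X$, write $x_v=|A\cap X_v|$ and define
$$
Q(A)=k\Big(\sum_{v\in V}x_v^2+2\sum_{uv\in E}x_ux_v\Big)-|A|^2 .
$$
This function has degree 2 and the following properties.

- **(Q1)** We have $k|A|-|A|^2\le Q(A)\le k|A|^2$. In particular, $Q(A)\ge0$ when $|A|\le r$.
- **(Q2)** Adding one element to $A$ decreases $Q$ by at most $2|X|$.
- **(Q3)** If $\alpha(G)\le k$, then $Q\ge0$ everywhere.

Property (Q1) uses $|A|\le\sum_v x_v^2$ and the fact that the expression in parentheses is at most $|A|^2$. For (Q2), that expression increases when an element is added, while $|A|^2$ increases by $2|A|+1\le2|X|$. Property (Q3) is (2).

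Add one element $s$ and let $X'=X\cup\{s\}$. For $A\subseteq X$, define
$$
g(A)=2\Lambda|X|\,|A|,\qquad g(A\cup\{s\})=g(A)+\Lambda Q(A).
$$
The function $g$ has degree 3. By (Q1), its values are integers between $0$ and $C-1$, where
$$
C=\Lambda(k+2)|X|^2+1 .
$$
By (Q2), adding an element of $X$ never decreases $g$. Hence $g$ is a capacity exactly when $Q\ge0$.

**The instance.** Apply the construction of Subsection 4.1 with
$$
\mathcal D=\{D\subseteq X':|D\cap X|\le r\}.
$$
This gives $\mathcal F$ and $R_0$. Add one further comparison:
$$
A^\circ=X'\cup Z_W,\qquad B^\circ=Z_T,\qquad R=R_0\cup\{(B^\circ,A^\circ)\}.
$$

**Size estimates.** We have $C+2\le q^{3r+4}N^2$ and $W\le2N(C+2)$. Consequently,
$$
W<T\le3N(C+2)\le N^4 .
$$
It follows that $|Z|<N$, and that $n=|\mathcal F|$ satisfies $N\le n\le q^2N$. The family $\mathcal A$ has $n^{O(r)}$ members, so the construction takes polynomial time for fixed $\varepsilon$.

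We will also use two consequences of these bounds. First,
$$
n^{1/2-\varepsilon}\ge N^\varepsilon\ge q^{3r+7}>r+2.\tag{5}
$$
Second, for every $d\le n^{1/2-\varepsilon}$,
$$
\delta=\frac{2d^2}N\le2q^2N^{-2\varepsilon}\le q^{-3r-4}N^{-\varepsilon}.\tag{6}
$$

**Proposition 2.** *The following statements hold.*

1. *The function $g^*$ has degree 3 and represents $R$. If $\alpha(G)\le k$, it is a capacity.*
2. *Some capacity represents $R$.*
3. *Some capacity of degree at most $r+2$ represents $R_0$.*

*Proof.* (1) We have $g^*(A^\circ)\le C-1+W<T=g^*(B^\circ)$. The last assertion follows from (Q3).

(2) Let $\psi_0$ equal $g$ on $\mathcal D$ and $C-1$ elsewhere. The family $\mathcal D$ is closed under taking subsets, and $g$ is monotone on it by (Q1) and (Q2). Thus $\psi_0$ is a capacity. Its extension $\psi_0^*$ represents $R_0$, and $\psi_0^*(A^\circ)=T-1<\psi_0^*(B^\circ)$.

(3) Define
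$$
\psi_1(D)=g(D)+C\,\mathbf 1[s\in D]\binom{|D\cap X|}{r+1}.
$$
This function has degree $r+2$ and agrees with $g$ on $\mathcal D$. Adding an element of $X$ does not decrease it.

Adding $s$ to $A\subseteq X$ changes it by $\Lambda Q(A)+C\binom{|A|}{r+1}$. If $|A|\le r$, this is nonnegative by (Q1). Otherwise it is at least $C-\Lambda|X|^2>0$. Hence $\psi_1^*$ is a capacity representing $R_0$. ∎

Part (3) repairs monotonicity in constant degree, at the price of very large values on large sets. The next proposition shows that, when $\alpha(G)>k$, every repair of low degree makes $A^\circ$ better than $B^\circ$.

**Proposition 3.** *Let $f$ be a capacity of degree $d\le n^{1/2-\varepsilon}$ that represents $R_0$. Then $d\ge3$. If $\alpha(G)>k$, then $f(A^\circ)>f(B^\circ)$.*

*Proof.* Scale $f$ so that $f(B^\circ)=1$. By (6), Proposition 1 applies. For $A\subseteq X$, put
$$
h(A)=\Phi(A\cup\{s\})-\Phi(A).
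$$
Then $h$ has degree at most $d-1$, and
$$
0\le h(A)\le Wf(A^\circ)\qquad\text{for all }A\subseteq X.\tag{7}
$$

*Coefficients of small sets.* Let $|A|\le r$. Apply (3) with $\Delta=\Lambda Q(A)$, which lies in $[0,\Lambda kr^2]\subseteq[0,q^{3r+3}]$. By (6),
$$
|h(A)-\Lambda Q(A)|\le2+2\delta q^{3r+3}\le3 .
$$
The inversion formula for the coefficients now gives
$$
|\hat h(S)-\Lambda\hat Q(S)|\le3\cdot2^{|S|}\qquad(|S|\le r).\tag{8}
$$

If $S$ consists of two elements of one block, then $\hat Q(S)=2(k-1)$. Since $2\Lambda(k-1)>12$, inequality (8) gives $\hat h(S)\ne0$. Thus $d\ge3$.

*A distribution on which $Q$ is negative on average.* Suppose now that $G$ has an independent set $I$ of size $k+1$. Assume for a contradiction that $f(A^\circ)\le1$. Let
$$
U=\bigcup_{v\in I}X_v,\qquad p=\frac kN .
$$
For the random set $U_p$, the counts $x_v$ with $v\in I$ are independent. They have mean $k$ and a common variance $\nu\le k$. No edge joins two vertices of $I$, so
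$$
\begin{aligned}
\mathbb E\,Q(U_p)&=k(k+1)(k^2+\nu)-\big((k+1)^2k^2+(k+1)\nu\big)\\
&=(k+1)\big((k-1)\nu-k^2\big)\\
&\le-k(k+1).
\end{aligned}\tag{9}
$$

*Extrapolation.* We compare $\mathbb E\,h(U_p)$ with $\Lambda\,\mathbb E\,Q(U_p)$ term by term in (1).

For the terms with $j\le r$, use (8) and $p|U|=k(k+1)$. Their total difference is at most
$$
3\sum_{j=0}^r\binom{|U|}j(2p)^j
\le3\sum_{j=0}^r\big(2k(k+1)\big)^j
\le3\big(1+2k(k+1)\big)^r
\le3\Lambda .\tag{10}
$$

For $j>r$, the coefficients of $Q$ vanish. By (7) and our assumption, $0\le h\le W\le N^4$. By (6), $2d^2p=\delta k\le N^{-\varepsilon}\le1/2$. Apply Lemma 1 to the restriction of $h$ to $2^U$. The total absolute value of these terms is at most
$$
N^4\sum_{j>r}N^{-\varepsilon j}\le2N^{4-\varepsilon r-\varepsilon}\le2N^{-\varepsilon}\le1 .\tag{11}
$$

Combining (9), (10) and (11) gives
$$
\mathbb E\,h(U_p)\le-k(k+1)\Lambda+3\Lambda+1<0 .
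$$
This contradicts $h\ge0$. ∎

### 4.3. Hardness of MIN-$\theta$-deg$^+$

**Theorem 1.** *For every fixed $\varepsilon\in(0,1/4]$, it is NP-hard to distinguish between*
$$
\deg^+(R)>n^{1/2-\varepsilon}\qquad\text{and}\qquad\deg^+(R)\le3 .
$$
*This holds even when $\deg(R)\le3$ and $\deg^+(R)<\infty$.*

*Proof.* Use the instance of Subsection 4.2. Proposition 2 gives the two side conditions. It also gives $\deg^+(R)\le3$ when $\alpha(G)\le k$.

When $\alpha(G)>k$, Proposition 3 shows that every capacity of degree at most $n^{1/2-\varepsilon}$ representing $R_0$ violates the comparison $(B^\circ,A^\circ)$. Thus $\deg^+(R)>n^{1/2-\varepsilon}$. ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1/4]$.*

1. *Unless P = NP, no polynomial-time algorithm returns, for every $R$ with $\deg^+(R)<\infty$, a number between $\deg^+(R)$ and $n^{1/2-\varepsilon}\deg^+(R)$.*
2. *Unless NP = coNP, no polynomial-time algorithm converts $R$ into a mixed integer linear program that is feasible whenever $\deg^+(R)\le3$ and infeasible whenever $\deg^+(R)>n^{1/2-\varepsilon}$.*

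*Proof.* For (1), use the instances constructed for $\varepsilon/2$. They satisfy $n^{\varepsilon/2}\ge3$. The returned number is at most $3n^{1/2-\varepsilon}\le n^{1/2-\varepsilon/2}$ if $\alpha(G)\le k$, and exceeds $n^{1/2-\varepsilon/2}$ otherwise.

For (2), feasibility of a mixed integer linear program belongs to NP [15]. Such a conversion would therefore place the coNP-complete property $\alpha(G)\le k$ in NP. ∎

The next statement shows that the constant 3 in Theorem 1 cannot be lowered unless P = NP. Its polynomial case is known (see [5]) and is included for completeness.

**Corollary 2.** *For fixed $\tau$, MIN-$\theta$-deg$^+$ is solvable in polynomial time if $\tau\le2$, and is coNP-complete if $\tau\ge3$.*

*Proof.* Use the variables $v_S=\hat f(S)$ for $1\le|S|\le\tau$. After scaling, each comparison becomes the linear inequality $f(A)-f(B)\ge1$.

For $\tau\le2$, monotonicity is equivalent to
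$$
v_{\{a\}}+\sum_{b\ne a}\min\{0,v_{\{a,b\}}\}\ge0\qquad(a\in\mathcal F).
$$
With one auxiliary variable for each pair, this gives a linear program of polynomial size.

For any fixed $\tau$, add all inequalities $f(A\cup\{a\})\ge f(A)$ instead. The system has $m=O(n^\tau)$ variables. By Helly's theorem, if it is infeasible then some $m+1$ of its inequalities are already infeasible. This certificate can be checked in polynomial time, so the problem is in coNP.

Hardness for $\tau\ge3$ follows from the reduction with $\varepsilon=1/4$. Indeed, (5) gives $n^{1/4}\ge\tau$ as soon as $q\ge\tau$, which can be arranged by adding isolated vertices and increasing $k$ accordingly. ∎

**Remark 1.** The exponent $1/2$ cannot be improved for this construction. For fixed $\varepsilon$, all its instances satisfy $\deg^+(R)=O(\sqrt{n\log n})$.

To see this, we use the following bound of Paturi and de Wolf [16, 17]. For fixed $r$ and $2^{-m}\le\eta\le1/3$, the function $\mathbf 1[|A|\le r]$ on $m$ elements has a uniform $\eta$-approximation of degree $O(\sqrt{m\log(1/\eta)})$.

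Let $\chi$ be such an approximation on $2^X$, with $\eta=\zeta/C$ and $\zeta=1/(8n)$. Since $C\le n^4$, its degree is $O(\sqrt{n\log n})$. The function
$$
\tilde\psi(D)=C-1+\big(g(D)-C+1\big)\chi(D\cap X)
$$
is within $\zeta$ of the capacity $\psi_0$ of Proposition 2. Hence
$$
\psi(D)=\tilde\psi(D)-\tilde\psi(\emptyset)+2\zeta|D|
$$
is a capacity. The values of $\psi-\psi_0$ lie in an interval of length at most $2\zeta(n+1)<1$. Since $\psi_0^*$ is integer-valued and represents $R$, the capacity $\psi^*$ also represents $R$.

### 4.4. Hardness of preference prediction

Without monotonicity, testing whether all models of a fixed degree agree on a pair is a linear program of polynomial size [1, Section 4.1]. For capacities the test is hard, even when a capacity of constant degree is known to fit the data.

**Theorem 2.** *Fix $\varepsilon\in(0,1/4]$. Given subsets $A,B$ and comparisons $R$ with $3\le\deg^+(R)\le\lceil4/\varepsilon\rceil+2$, it is NP-hard to distinguish between the following cases.*

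1. *Every capacity of degree at most $n^{1/2-\varepsilon}$ that represents $R$ satisfies $f(A)>f(B)$.*
2. *Some capacity of degree 3 that represents $R$ satisfies $f(A)<f(B)$.*

*In particular, deciding whether $A\succ^R_+B$ is NP-hard, even when $\deg^+(R)\le18$.*

*Proof.* Take the comparisons $R_0$ and the pair $A^\circ,B^\circ$ of Subsection 4.2. Propositions 2 and 3, together with (5), give
$$
3\le\deg^+(R_0)\le r+2<n^{1/2-\varepsilon}.
$$

If $\alpha(G)>k$, Proposition 3 gives case (1). This case covers all capacities of least degree, so $A^\circ\succ^{R_0}_+B^\circ$.

If $\alpha(G)\le k$, the capacity $g^*$ gives case (2). It has the least possible degree, so the dominance fails.

The last assertion follows by taking $\varepsilon=1/4$. ∎

## 5. Conclusion

The polynomial-time degree minimization of [1] depends on allowing non-monotone utilities. For capacities, the least degree is NP-hard to approximate within $n^{1/2-\varepsilon}$, and prediction from capacities of least degree is NP-hard as well.

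We have not determined the optimal approximation exponent, which lies between $1/2$ and the trivial value $1$. Remark 1 shows that a larger exponent would need different instances. A natural next question is whether polynomially many comparisons, when some capacity represents them, always admit one of degree $n^{1/2+o(1)}$. A positive answer would make the exponent in Theorem 1 optimal for such inputs.
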